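\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uX}{\underline{X}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Estimation of integrated covariances under jumps of arbitrary activity: endogenous noise and irregular sampling as an instrument}
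\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing central limit theorems for the integrated covariance of noisy prices restrict either the activity of the jumps or their law. We show that no such restriction is needed when the noise is endogenous in a suitable sense and the durations between observations are irregular. In the nonsynchronous observation model of Koike, a local regression of prices on durations produces an instrument that is correlated with the diffusive part of the prices and asymptotically orthogonal to all jumps. With it we estimate the covariation between the noise and the efficient price, which equidistant data do not identify, at the optimal rate $n^{-1/4}$. If the endogenous noise is driven by the same Brownian motions as the prices, we obtain a threshold-free estimator of the integrated covariance with the same rate and a feasible central limit theorem, for every jump activity index $\beta\le2$. We also prove local asymptotic normality of the Gaussian submodel and find the exact local minimax constant for one asset under Poisson sampling. With equidistant times, or without the condition on the driving Brownian motions, no estimator converges polynomially faster than $n^{-(2-\beta)/4}$.\vspace{3mm}

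\noindent\textit{Keywords}: Endogenous noise; Infinite variation jumps; Instrumental variables; Integrated covariance; Local asymptotic normality; Nonsynchronous observations.
\end{abstract}

\section{Introduction}

The quadratic covariation of a $d$-dimensional log-price $Z$ with continuous martingale part $X$ is
\begin{equation}\label{qc}
[Z]_1=[X]_1+\sum_{s\le1}\Delta Z_s\Delta Z_s^\top .
\end{equation}
The \textit{integrated covariance} $[X]_1$ and the sum of the co-jumps measure different kinds of risk, and one wants to estimate them separately from tick data, which are nonsynchronous and noisy. Koike \cite{K} constructed the first estimator for this task by combining pre-averaging, the Hayashi--Yoshida method and truncation. With about $n$ observations it is asymptotically mixed normal at the rate $n^{-1/4}$, provided that the activity index $\beta$ of the jumps is less than one.

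A restriction of this kind is generally unavoidable. Even without noise, Jacod and Rei\ss\ \cite{JR} showed that for $\beta>1$ no estimator based on equidistant data beats $(n\log n)^{-(2-\beta)/2}$; see Papagiannouli \cite{Pa} for covariances. Liu \cite{Liu} recently raised this bound to $n^{-(2-\beta)/2}$ when the jump compensator may vary freely in time. The known ways around the obstacle impose structure on the jumps, typically that the small ones are stable-like, as in Jacod and Todorov \cite{JT14,JT18}.

This paper gives a way around it that assumes nothing about the activity or the form of the jumps. It rests on two features of the model in \cite{K} which are treated there as nuisances. One is that the noise is \textit{endogenous}: following the evidence of Hansen and Lunde \cite{HL} and the model of Kalnina and Linton \cite{KL}, it contains the rescaled increment, since the previous observation, of a continuous semimartingale $\uX$ correlated with $X$. The other is that the durations between observations are irregular. The covariance of an observation error with the current return is then proportional to the current duration, whereas $Z$ hardly moves over a short time. Hence the slope in a local regression of prices on durations contains almost no signal, and yet it is correlated with $X$. Since $\uX$ is continuous, the slope is asymptotically orthogonal to every jump martingale. Using it as an instrument, we prove the following.
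\begin{enumerate}[(i)]
\item The matrix $[X,\uX]_1$, which measures the endogeneity of the noise, can be estimated at the rate $n^{-1/4}$ whatever the jumps (Theorem \ref{thmEC}).
\item If $X$ and $\uX$ are driven by the same $d$ Brownian motions, as in \cite{KL} and in Model 3 of \cite{K}, then so can $[X]_1$ (Theorem \ref{thmIC}). The estimator uses no threshold and has a centered, feasible central limit theorem for all $\beta\le2$. For $\beta>3/2$ its uniform rate is faster than that of any estimator based on \textit{noise-free} equidistant data.
\item The Gaussian submodel is locally asymptotically normal, with an explicit information (Theorem \ref{thmLAN}). The rates in (i) and (ii) are optimal, and for one asset under Poisson sampling the constant in (ii) is optimal too, in the limit of optimal tuning (Theorem \ref{thmLAM}).
\item Statement (ii) fails for every $\beta>1$ if the sampling is equidistant or if the condition on the Brownian motions is dropped (Theorem \ref{thmNec}).
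\end{enumerate}

That the correlation between pricing errors and efficient returns cannot be recovered from the autocovariances of regularly spaced data is classical; see Hasbrouck \cite{Ha}, and Andersen et al.\ \cite{AACH} for a parametric treatment. Our way of recovering it is a high-frequency relative of identification through heteroskedasticity, due to Rigobon \cite{Ri} and Lewbel \cite{Le}. It differs from the use of trading variables in \cite{Ch,CP}, where they explain the \textit{level} of the noise. Our statistic is a kind of realized kernel \cite{BNHLS}, and we borrow the multiplication of adjacent blocks from bipower variation \cite{BNS}. Efficiency bounds under exogenous noise were found in \cite{GJ,Re,BHMR,Og}. The idea of hiding diffusive variance in small jumps, used in our lower bounds, comes from \cite{JR}.

Section \ref{setting} describes the model. Section \ref{main} contains the estimators and the main results, and Section \ref{topics} treats Poisson sampling, confidence intervals and co-jumps. The proofs are in the Appendix.

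\section{The setting and a brief review}\label{setting}

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ carry a multidimensional Wiener process $W$ and a Poisson random measure $\mu$ with intensity $\dd t\,F(\dd x)$ and compensated version $\tilde\mu$. Consider the $d$-dimensional processes
\begin{gather*}
X_t=\int_0^t\sigma_s\dd W_s,\qquad \uX_t=\int_0^t\underline\alpha_s\dd s+\int_0^t\us_s\dd W_s,\\
Z_t=Z_0+\int_0^t\alpha_s\dd s+X_t+\int_0^t\!\!\int\gamma(s,x)\tilde\mu(\dd s,\dd x),
\end{gather*}
with $\alpha,\underline\alpha$ progressive and $\gamma$ predictable. Put $c=\sigma\sigma^\top$, $\Gamma=\sigma\us^\top$ and $\Theta=\us\,\us^\top$, so that $[X]_1=\int_0^1c_t\dd t$ and $[X,\uX]_1=\int_0^1\Gamma_t\dd t$.

Asset $l$ has sampling times $0=t^l_0<t^l_1<\cdots\uparrow\infty$, which depend on $n$. They are deterministic; times independent of everything else are covered by conditioning. For a \textit{tick} $a=(l,i)$, $i\ge1$, write $l(a)=l$, $t_a=t^l_i$, $I_a=(t^l_{i-1},t^l_i]$ and $\tau_a=n|I_a|$. For $t_a\le1$ we observe
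\begin{equation}\label{obs}
Y_a=Z^l_{t_a}+U_a,\qquad U_a=\sqrt n\,\big(\uX^l_{t^l_i}-\uX^l_{t^l_{i-1}}\big)+\varsigma^l_{t_a}\zeta_a .
\end{equation}
The $\zeta_a$ have mean $0$ and variance $1$, and are independent of each other and of $\mathcal F$. We set $\Psi^l=(\varsigma^l)^2$. Throughout, $K$ is a constant.
\begin{enumerate}
\item[{[S]}] (i) $|\alpha|,|\underline\alpha|,\E\zeta_a^8\le K$, and $|\gamma(t,x)|\le\psi(x)\le K$ for a function $\psi$ with $\int\psi^2\dd F\le K$.

(ii) Each entry of $\sigma,\us,\varsigma$ is bounded by $K$ and is the sum of a $K$-Lipschitz adapted process and a c\`adl\`ag martingale with $K$-Lipschitz predictable quadratic variation.

(iii) $\Theta_t\ge K^{-1}\Id$.
\item[{[E]}] $c_t=\Gamma_t\Theta_t^{-1}\Gamma_t^\top$ for all $t$.
\end{enumerate}
An activity index $\beta$ corresponds to $\int\psi^\beta\dd F<\infty$, so [S](i) is the unrestricted case $\beta=2$. The drifts and the jump compensator need no regularity in time. By the usual localization \cite[Section 4.4.1]{JP}, our central limit theorems extend to the locally bounded version of [S], with arbitrary large jumps.

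We always have $c\ge\Gamma\Theta^{-1}\Gamma^\top$. Equality holds if $W$ is $d$-dimensional, and also if $\uX=\int\phi\,\dd X$ for an unknown invertible matrix process $\phi$. Thus [E] says that the first term of $U_a$ is purely endogenous, while the exogenous noise sits in the second.

To state the conditions on the sampling times, put
\[
\delta=\lfloor n^{1/8}\rfloor^{-7},\qquad h=\lfloor n^{1/8}\rfloor^{-3},\qquad \nu=n\delta\sim n^{1/8},\qquad m=\sqrt n/\nu\sim n^{3/8}.
\]
Note that $m\delta=n^{-1/2}$. We divide $(0,1]$ into \textit{cells} $C_j=((j-1)\delta,j\delta]$, and group these into \textit{blocks} $(s_k,s_{k+1}]$, where $s_k=(k-1)h$. Let $\cA^l_j=\{a:l(a)=l,\ I_a\subset C_j\}$. The following are required for large $n$.
\begin{enumerate}
\item[{[D1]}] The ticks with $I_a\cap[0,1]\ne\emptyset$ satisfy $\max\tau_a\le K\log n$ and $\sum\tau_a^2\le Kn$. Each cell contains at most $K\nu$ sampling times.
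\item[{[D2]}] There are weights $u_a,w_a$ such that, summing over any $\cA^l_j$,
\[
\sum u_a=\nu,\qquad\sum w_a=0,\qquad\sum w_a\tau_a=\nu,\qquad\sum(u_a^2+w_a^2)(1+\tau_a)\le K\nu .
\]
\item[{[D3]}] For $f,f'\in\{u,w\}$ there are continuous functions $p^{ll'}_{ff'},q^l_{ff'},r^l$ on $[0,1]$ whose values at $j\delta$ differ by $o(1)$, uniformly in $j$, from
\[
\frac1\nu\sum_{a\in\cA^l_j,\,a'\in\cA^{l'}_j}f_af'_{a'}\,n|I_a\cap I_{a'}|,\qquad\frac1\nu\sum_{a\in\cA^l_j}f_af'_a,\qquad\frac1\nu\sum_{a\in\cA^l_j}u_a\tau_a ,
\]
respectively.
\end{enumerate}
Irregularity enters through [D2], which cannot hold if the durations are equal. The natural weights are those of weighted least squares: for a bounded, positive, continuous function $\varrho$,
\begin{equation}\label{wls}
u_a=\frac{\nu\varrho(\tau_a)}{\sum\varrho(\tau_{a'})},\qquad w_a=\frac{\nu\varrho(\tau_a)(\tau_a-\bar\tau)}{\sum\varrho(\tau_{a'})(\tau_{a'}-\bar\tau)^2},\qquad\bar\tau=\frac{\sum\varrho(\tau_{a'})\tau_{a'}}{\sum\varrho(\tau_{a'})},
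\end{equation}
with sums over $a'\in\cA^l_j$. With these weights, independent Poisson sampling satisfies all our conditions on the times (Proposition \ref{poisson}). We denote by $R_t$, $N_t$ and $Q_t$ the matrix
\[
\big(p^{ll'}_{ff'}(t)\Theta^{ll'}_t+1_{\{l=l'\}}q^l_{ff'}(t)\Psi^l_t\big)_{l,l'}
\]
for $(f,f')=(u,u)$, $(u,w)$ and $(w,w)$ respectively.

For $d=2$, (\ref{obs}) is the noise model of \cite{K,K2}. Those papers also allow strongly predictable sampling times and more general exogenous errors, which may be correlated at common time stamps; we do not. Two results of \cite{K} serve as our benchmark. The pre-averaged Hayashi--Yoshida estimator $\widehat{PHY}$ estimates $[Z^1,Z^2]_1$ with error $O_p(n^{-1/4})$ for all $\beta\le2$ (Proposition 4.1 there). Its truncated version is asymptotically mixed normal around $[X^1,X^2]_1$ under conditions that force $\beta<1$ (Theorem 3.6 there).

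\section{Main results}\label{main}

\subsection{Construction of the estimators}

In each cell we reduce the data to a \textit{level} $L_j\in\mathbb R^d$ and a \textit{slope} $B_j\in\mathbb R^d$:
\[
L^l_j=\frac1\nu\sum_{a\in\cA^l_j}u_aY_a,\qquad B^l_j=\frac1{\sqrt n}\sum_{a\in\cA^l_j}w_aY_a .
\]
The constraint $\sum w_a=0$ removes the price level from $B_j$. The constraint $\sum w_a\tau_a=\nu$ makes the covariance between the increment of $Z$ over $C_j$ and $B_j$ close to $\delta\Gamma_{j\delta}$. That increment is not observed, so we replace it with a smoothed increment which contains it with coefficient one and uses no observation from $C_j$.

Fix a $C^2$ function $g$ on $[0,\infty)$ with $g(0)=1$ and support in some $[0,x_0]$, and a $d\times d$ matrix $\Lambda$. The matrix $\Lambda$ only serves to reduce the variance and may be zero. With $g_p=g(p/m)$, set
\[
D_j=\sum_{p\ge1}\big\{(g_{p-1}-g_p)(L_{j+p}-L_{j-p})-g_p\Lambda(B_{j+p}+B_{j-p})\big\}.
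\]
Let $\cJ_k$ be the set of $j$ such that all cells $C_i$ with $|i-j|\le x_0m+2$ lie in block $k$, and put $h'=\delta\,\#\cJ_k\sim h$. Our local estimators of $\Gamma$ and $\Theta$ are
\[
G_k=\frac1{h'}\sum_{j\in\cJ_k}D_jB_j^\top,\qquad\widehat\Theta_k=\sym\bigg(\frac1{h'}\sum_{j\in\cJ_k}\frac{\widehat U^l_jB^{l'}_j}{\pi^{ll'}_j}\bigg)_{l,l'},
\]
where $\sym M=(M+M^\top)/2$ and
\[
\widehat U^l_j=\frac1{\sqrt n}\sum_{a\in\cA^l_j}(Y_a-L^l_{j-1}),\qquad\pi^{ll'}_j=\frac1\delta\sum_{a\in\cA^l_j,\,a'\in\cA^{l'}_j}w_{a'}|I_a\cap I_{a'}| .
\]
The intervals $I_a$, $a\in\cA^l_j$, cover $C_j$ up to a set of length $2K\log n/n$. So [D2] and the Schwarz inequality give $\pi^{ll'}_j\to1$ uniformly.

\begin{Def}[Duration-instrumented estimators]
\[
\widehat{EC}=h\sum_{k=1}^{1/h}G_k,\qquad\widehat{IC}=h\sum_{k=3}^{1/h}\sym\big(G_{k-1}\widehat\Theta_{k-2}^{-1}G_k^\top\big),
\]
where the inverse of a singular matrix is read as $0$.
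\end{Def}

\subsection{Asymptotic mixed normality}

Write $\langle H,H'\rangle=\tr(H^\top H')$, $\kappa_0=\int_0^\infty g^2$, $\kappa_1=\int_0^\infty g'^2$ and $S=c-\Lambda\Gamma^\top-\Gamma\Lambda^\top+\Lambda Q\Lambda^\top$. For a $d\times d$ matrix $H$ put
\begin{align*}
v_t(H)={}&2\kappa_0\big\{\tr(H^\top S_tHQ_t)+\tr[(H(\Gamma_t-\Lambda Q_t)^\top)^2]\big\}\\
&+2\kappa_1\big\{\tr(H^\top R_tHQ_t)-\tr[(HN_t^\top)^2]\big\},
\end{align*}
and for a matrix process $H$ put
\[
\cV(H)=\int_0^1v_t(H_t)\dd t+\kappa_0\sum_{s\le1}\Delta Z_s^\top H_s(Q_{s-}+Q_s)H_s^\top\Delta Z_s .
\]
The notation $\to^{d_s}MN(0,\cV)$ means $\mathcal F$-stable convergence in law to a variable which, given $\mathcal F$, is centered normal with variance $\cV$. Uniformity refers to all models satisfying [S] with the same $K$ and the same dimensions.

\begin{theorem}[Covariation between price and noise]\label{thmEC}
Suppose $[\mathrm S](\mathrm i)$--$(\mathrm{ii})$ and $[\mathrm D1]$--$[\mathrm D3]$ hold. Then $n^{1/4}(\widehat{EC}-[X,\uX]_1)$ is uniformly tight, and for every constant matrix $H$,
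\[
n^{1/4}\big\langle H,\widehat{EC}-[X,\uX]_1\big\rangle\to^{d_s}MN(0,\cV(H)).
\]
\end{theorem}

\begin{theorem}[Integrated covariance under jumps of arbitrary activity]\label{thmIC}
Suppose $[\mathrm S]$, $[\mathrm E]$ and $[\mathrm D1]$--$[\mathrm D3]$ hold. Then $n^{1/4}(\widehat{IC}-[X]_1)$ is uniformly tight, and for every symmetric matrix $A$,
\[
n^{1/4}\big\langle A,\widehat{IC}-[X]_1\big\rangle\to^{d_s}MN(0,\cV(H^A)),\qquad H^A_t=A(\Gamma_{t-}+\Gamma_t)\Theta_{t-}^{-1}.
\]
Without $[\mathrm E]$, the same holds with $[X]_1$ replaced by its lower bound $\int_0^1\Gamma_t\Theta_t^{-1}\Gamma_t^\top\dd t$.
\end{theorem}

Both theorems are proved in Appendix \ref{appCLT}. The jumps enlarge the variance but cause no bias.

\subsection{Lower bounds}

In the \textit{Gaussian model} the coefficients are constant, $Z=X$, $\underline\alpha=0$ and the $\zeta_a$ are normal. We fix $\Theta>0$ and $\Psi^l>0$, and write $\mathbb P^n_{c,\Gamma}$ for the law of the data, where $c>0$ and $c\ge\Gamma\Theta^{-1}\Gamma^\top$. Let $\bV$ be the covariance matrix of $(U_a)$. Let $\bP$ be the design matrix of the cellwise regression on durations. Its rows are indexed by ticks, and for each cell $j$ it has the $d$ columns $(1_{\{l(a)=l,\,t_a\in C_j\}})_a$ followed by the $d$ columns $(\tau_a1_{\{l(a)=l,\,t_a\in C_j\}})_a$.
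\begin{enumerate}
\item[{[D4]}] There is a positive definite $2d\times2d$ matrix $\cH$ such that $\nu^{-1}\bP^\top\bV^{-1}\bP-\Id\otimes\cH\to0$ in operator norm.
\end{enumerate}
Writing $\cH^{-1}=\begin{pmatrix}R_*&N_*\\N_*^\top&Q_*\end{pmatrix}$, define
\[
\mathbf F(\omega)=\begin{pmatrix}c+\omega^2R_*&\Gamma+\ii\omega N_*\\\Gamma^\top-\ii\omega N_*^\top&Q_*\end{pmatrix},\qquad\dot{\mathbf F}=\begin{pmatrix}\dot c&\dot\Gamma\\\dot\Gamma^\top&0\end{pmatrix},
\]
\[
\mathcal I(\dot c,\dot\Gamma)=\frac1{4\pi}\int_{\mathbb R}\tr\big[(\mathbf F(\omega)^{-1}\dot{\mathbf F})^2\big]\dd\omega .
\]

\begin{theorem}[Local asymptotic normality]\label{thmLAN}
Suppose $[\mathrm D1]$ and $[\mathrm D4]$ hold. Then $\mathcal I$ is a positive definite quadratic form. There are random linear forms $\Delta_n$ such that, for admissible parameters $(c_n,\Gamma_n)$ with $n^{1/4}(c_n-c,\Gamma_n-\Gamma)\to(\dot c,\dot\Gamma)$, under $\mathbb P^n_{c,\Gamma}$,
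\[
\log\frac{\dd\mathbb P^n_{c_n,\Gamma_n}}{\dd\mathbb P^n_{c,\Gamma}}=\Delta_n(\dot c,\dot\Gamma)-\frac12\mathcal I(\dot c,\dot\Gamma)+o_p(1),\qquad\Delta_n(\dot c,\dot\Gamma)\to^d\mathcal N(0,\mathcal I(\dot c,\dot\Gamma)).
\]
\end{theorem}

The proof is in Appendix \ref{appLAN}. For $d=1$ put $I=\cH_{11}$, $J=\det\cH/\cH_{11}$ and $s=(c-J\Gamma^2)^{1/2}$. Then $Q_*=1/J$, and the Schur complement of $Q_*$ in $\mathbf F(\omega)$ is $f=s^2+\omega^2/I$. The integrand equals $(\dot c-2J\Gamma\dot\Gamma)^2/f^2+2J\dot\Gamma^2/f$, so
\begin{equation}\label{info1}
\mathcal I(\dot c,\dot\Gamma)=\sqrt I\,\bigg\{\frac{(\dot c-2J\Gamma\dot\Gamma)^2}{8s^3}+\frac{J\dot\Gamma^2}{2s}\bigg\}.
\end{equation}
At an interior parameter, the information bound is therefore $2s/(J\sqrt I)$ for $\Gamma$, and $8c\sqrt{c-J\Gamma^2}/\sqrt I$ for $c$. At $\Gamma=0$ the latter is the bound $8c^{3/2}/\sqrt I$ of \cite{GJ,Re}, with $I$ in the role of the noise precision. So even without jumps and without [E], endogeneity of unknown size strictly lowers the bound.

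We return to jumps. Fix a Gaussian model satisfying [E]. For small $\varepsilon>0$, let $\mathcal P_\beta(\varepsilon)$ consist of the models obtained from it by two changes. First, $(c,\Gamma)$ is replaced by $(c',\Gamma')$ with $|\Gamma'-\Gamma|\le\varepsilon$ and $c'=\Gamma'\Theta^{-1}\Gamma'^\top$. Second, we add to $Z$ an independent pure-jump L\'evy martingale whose L\'evy measure $F$ satisfies
\begin{equation}\label{levy}
F(|x|>1)=0,\qquad\int|x|^\beta F(\dd x)\le\varepsilon .
\end{equation}
Let $\ell\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. For a symmetric matrix $A$ put
\[
\mathcal R_n(\varepsilon)=\inf_{T_n}\sup_{\mathcal P_\beta(\varepsilon)}\E\,\ell\big(n^{1/4}(T_n-\langle A,[X]_1\rangle)\big),\qquad V_*=\sup_{(\dot c,\dot\Gamma)\ne0}\frac{4\langle A\Gamma\Theta^{-1},\dot\Gamma\rangle^2}{\mathcal I(\dot c,\dot\Gamma)},
\]
where the infimum is over all estimators.

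\begin{theorem}[Local minimax risk]\label{thmLAM}
Let $\beta\in(1,2]$.
\begin{enumerate}[\normalfont(a)]
\item Under $[\mathrm D1]$ and $[\mathrm D4]$, $\liminf_n\mathcal R_n(\varepsilon)\ge\E\,\ell(\mathcal N(0,V_*))$ for every $\varepsilon>0$.
\item Let $d=1$ and $A=1$. For almost every realization of the Poisson sampling times of Proposition \ref{poisson},
\[
\lim_{\varepsilon\to0}\limsup_n\mathcal R_n(\varepsilon)=\E\,\ell(\mathcal N(0,V_*)),\qquad V_*=\frac{8c^{3/2}}{\sqrt I}\cdot\frac{\sqrt{1-J\Theta}}{J\Theta}.
\]
The risk of $\widehat{IC}$ comes arbitrarily close to this value for suitable $\varrho$, $\Lambda$ and $g$, depending on the fixed Gaussian model.
\end{enumerate}
\end{theorem}

Since $V_*>0$ for $A\ne0$, the rate in Theorem \ref{thmIC} is optimal for every entry of $[X]_1$. The constant does not depend on $\beta$. We do not claim that $\widehat{IC}$ attains it when $d\ge2$.

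For the last result, let $\mathcal Q_\beta(\varepsilon)$ consist of the Gaussian models with $\Psi^l=1$ and $c,\Gamma,\Theta$ within $\varepsilon$ of $\Id$, with an independent Gaussian initial value and independent L\'evy jumps satisfying (\ref{levy}) added to $Z$.

\begin{theorem}[Both hypotheses are needed]\label{thmNec}
Let $\beta\in(1,2]$, $\varpi>(2-\beta)/4$, $\varepsilon>0$ and $l,l'\le d$. There are no estimators $T_n$ such that $n^\varpi(T_n-[X^l,X^{l'}]_1)$ is uniformly tight
\begin{enumerate}[\normalfont(a)]
\item over $\mathcal Q_\beta(\varepsilon)$, for any sampling times satisfying $[\mathrm D1]$; or
\item over the models in $\mathcal Q_\beta(\varepsilon)$ that satisfy $[\mathrm E]$, when $t^l_i=i/n$ for all assets.
\end{enumerate}
\end{theorem}

Theorems \ref{thmLAM} and \ref{thmNec} are proved in Appendix \ref{appLB}. As with any instrumental variable method, the gain rests on an exclusion restriction: the variance of the exogenous noise must not depend on the current duration.

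\section{Some related topics for statistical application}\label{topics}

\subsection{Poisson sampling}

\begin{prop}\label{poisson}
Let the sampling times of the $d$ assets be independent Poisson processes with intensities $n\lambda_1,\dots,n\lambda_d$, and use the weights $(\ref{wls})$. Then almost surely $[\mathrm D1]$--$[\mathrm D4]$ hold, with nonrandom constant limits.
\end{prop}

The proof is in Appendix \ref{appPois}. For $d=1$ the matrix $\bV$ is diagonal, and $\cH=\lambda_1\E[(1,\tau)^\top(1,\tau)/(\Theta\tau+\Psi)]$, where $\tau$ is exponential with rate $\lambda_1$.

\subsection{Estimation of the asymptotic variance}

With sums over $j\in\cJ_k$, define
\[
\widehat M_k=\frac1m\sum D_jD_j^\top,\qquad\widehat Q_k=\frac1{h'}\sum B_jB_j^\top,\qquad\widehat N_k=\frac1{mh'}\sum(L_j-L_{j-1})B_j^\top .
\]
Let $\widehat H_k=H$ for Theorem \ref{thmEC}, and $\widehat H_k=A(G_{k-1}+G_{k+1})\widehat\Theta_{k-1}^{-1}$ for Theorem \ref{thmIC}. Put
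\begin{align*}
\widehat\cV=\sum_{k=2}^{1/h-1}\Big\{&\tfrac12\tr\big[\widehat H_k^\top\widehat M_k\widehat H_k(\widehat Q_{k-1}+\widehat Q_{k+1})\big]\\
&+2h\kappa_0\tr\big[(\widehat H_k(G_k-\Lambda\widehat Q_k)^\top)^2\big]-2h\kappa_1\tr\big[(\widehat H_k\widehat N_k^\top)^2\big]\Big\}.
\end{align*}

\begin{prop}\label{avar}
Under the assumptions of Theorem \ref{thmEC} or Theorem \ref{thmIC}, $\widehat\cV$ converges in probability to the corresponding asymptotic variance $\cV$.
\end{prop}

The proof is in Appendix \ref{appVar}. By stable convergence, the studentized errors are asymptotically standard normal on $\{\cV>0\}$. This yields confidence intervals for $[X]_1$, and a test of $[X,\uX]_1=0$, which need no knowledge of $\beta$.

\subsection{Co-jumps and the spot endogeneity}

Let $d=2$, and suppose that the assumptions of Theorem \ref{thmIC} and of Proposition 4.1 in \cite{K} hold. Then (\ref{qc}) gives, for every $\beta\le2$,
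\[
\widehat{PHY}-\widehat{IC}^{12}=\sum_{s\le1}\Delta Z^1_s\Delta Z^2_s+O_p(n^{-1/4}).
\]
Also, by (\ref{Gmom}) below, the step function equal to $G_k$ on block $k$ converges to $\Gamma$ in $L^2([0,1]\times\Omega)$. Integrals of quadratic functions of $\Gamma$ can therefore be estimated by substitution. The endogenous term in the asymptotic variance discussed in Section 4.3 of \cite{K} has this form, with coefficients determined by the sampling scheme.

\appendix
\section*{Appendix}

\section{Proof of Theorems \ref{thmEC} and \ref{thmIC}}\label{appCLT}

We write $x\lesssim y$ if $x\le Cy$ for large $n$, where $C$ depends only on $K$, $g$, $\Lambda$ and the dimensions. Let $\mathcal G_j=\mathcal F_{j\delta}\vee\sigma(\zeta_a:t_a\le j\delta)$, $\E_j=\E[\,\cdot\,|\mathcal G_j]$ and $\E^k=\E_{s_k/\delta}$. For a process $V$, let $\Delta_jV$ be its increment over $C_j$, and $\bar V_k$ its average over $\bigcup_{j\in\cJ_k}C_j$. By integration by parts, $c,\Gamma,\Theta,\Psi$ satisfy [S](ii) with another constant.

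\subsection{Auxiliary results}

An \textit{increment sequence} is a $(\mathcal G_j)$-adapted sequence $(x_j)$ with $|\E_{j-1}x_j|+\E_{j-1}|x_j|^2\lesssim\delta$. A \textit{local form} on block $k$ is a sum $T=\sum\kappa_{ij}x_ix'_j$ over cells $i,j$ of that block. Here $x,x'$ are real increment sequences, and the $\kappa_{ij}$ are deterministic, uniformly bounded, and zero unless $0<|i-j|\lesssim m$. We use the same name for finite sums and matrices of such terms.

\begin{lem}\label{forms}
\begin{enumerate}[\normalfont(a)]
\item A local form on block $k$ satisfies $|\E^kT|\lesssim hn^{-1/4}$ and $\E^kT^2\lesssim hn^{-1/2}$. If $x,x'$ are martingale differences, then $\E^kT=0$. If in addition their conditional fourth moments are $O(\delta^2)$, then $\|T\|_4\lesssim h^{1/2}n^{-1/4}$.
\item Let $y$ be a bounded progressive process not depending on $n$, let $f$ be deterministic with $\int_{C_j}f^2\lesssim\delta$, and let $V$ be an entry of $\sigma$ or $\us$. Suppose that
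\[
x'_j=\int_{C_j}f_sy_s\dd s\qquad\text{or}\qquad x'_j=V_{(j-1)\delta}\,\E_{j-1}\int_{C_j}f_sy_s\dd s .
\]
Then local forms $T^{(k)}$ in $x$ and $x'$, one on each block, satisfy $\sum_k\E|T^{(k)}|=o(n^{-1/4})$.
\end{enumerate}
\end{lem}

\begin{proof}
A sum of $O(m)$ terms of an increment sequence in block $k$, with bounded deterministic coefficients, has $\E^k$-second moment $\lesssim m\delta+(m\delta)^2\lesssim n^{-1/2}$.

(a) By symmetry we may keep only $i<j$. With $P_j=\sum_{i<j}\kappa_{ij}x_i$,
\[
T=\sum_jP_j(x'_j-\E_{j-1}x'_j)+\sum_jP_j\E_{j-1}x'_j .
\]
The first sum is a martingale with conditional variance $\lesssim hn^{-1/2}$. The second has conditional $L^2$ norm $\lesssim hn^{-1/4}$. Under the last assumption, Burkholder's and Minkowski's inequalities give $\|P_j\|_4^2\lesssim n^{-1/2}$, and then $\|T\|_4^2\lesssim\sum_j\|P_jx'_j\|_4^2\lesssim hn^{-1/2}$.

(b) Given $\varepsilon>0$, choose a bounded continuous adapted $\tilde y$ with $\E\int_0^1(y-\tilde y)^2\le\varepsilon^2$. For $j$ in block $k$, replace $x'_j$ by $\chi_k\int_{C_j}f$, where $\chi_k=\tilde y_{s_k}$ or $\chi_k=V_{s_k}\tilde y_{s_k}$. Since $\|\sum_i\kappa_{ij}x_i\|_2\lesssim n^{-1/4}$, the Schwarz inequality shows that this changes $\sum_k\E|T^{(k)}|$ by at most a constant times $n^{-1/4}(\varepsilon+o(1))$. After the replacement, $T^{(k)}=\chi_k\sum_i\kappa'_ix_i$ with deterministic $|\kappa'_i|\lesssim m\delta$. Its $L^1$ norm is $O(n^{-1/2}h^{1/2})$, and the sum over $k$ is $O(n^{-5/16})$.
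\end{proof}

Put $z_j=\Delta_jZ$ and, with sums over $a\in\cA^l_j$,
\begin{gather*}
e^l_j=n^{-1/2}\sum u_aU_a,\qquad b^l_j=n^{-1/2}\sum w_aU_a,\\
z'^l_j=\nu^{-1}\sum u_a(Z^l_{t_a}-Z^l_{(j-1)\delta}),\qquad z''^l_j=\nu^{-1}\sum w_a(Z^l_{t_a}-Z^l_{(j-1)\delta}).
\end{gather*}
By [D2] we have the exact identities
\begin{equation}\label{LB}
L_j=Z_{(j-1)\delta}+z'_j+me_j,\qquad B_j=b_j+m^{-1}z''_j .
\end{equation}
Let $w^l(s)=w_a$ for $s\in I_a$, $a\in\bigcup_j\cA^l_j$, and $w^l(s)=0$ elsewhere. Then
\[
b^l_j=\int_{C_j}w^l\dd\uX^l+n^{-1/2}\sum w_a\varsigma^l_{t_a}\zeta_a,\qquad\int_{C_j}w^l=\delta,\qquad\int_{C_j}(w^l)^2\lesssim\delta,
\]
and $e_j$ has a similar representation. Also $\sum(|u_a|+|w_a|)\lesssim\nu$ by [D1] and [D2]. So the Burkholder--Davis--Gundy inequality shows that $z,z',z'',e,b$ are increment sequences, with
\begin{equation}\label{mom}
\E_{j-1}\big(|z_j|^p+|z'_j|^p+|z''_j|^p\big)\lesssim\delta\quad(2\le p\le4),\qquad\E_{j-1}\big(|e_j|^8+|b_j|^8\big)\lesssim\delta^4 .
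\end{equation}
By H\"older's inequality with exponents $4/3$ and $4$, the product of a variable from the first group and one from the second has conditional second moment $\lesssim\delta^{7/4}$.

With $\tilde z_j=z_j-\Lambda b_j$ and $g'_p=g'(p/m)$, define the local form
\begin{equation}\label{Tk}
T_k=\sum_{j\in\cJ_k}\sum_{p\ge1}\big\{g_p(\tilde z_{j+p}+\tilde z_{j-p})-g'_p(e_{j+p}-e_{j-p})\big\}b_j^\top .
\end{equation}

\begin{lem}\label{lemG}
Let $\widetilde G_k=G_k-\bar\Gamma_k$. Then $h'\widetilde G_k=T_k+\rho_k$, where $|\E^k\rho_k|\lesssim hn^{-5/16}$ and $\E^k|\rho_k|^2\lesssim hn^{-5/8}$. In particular,
\begin{equation}\label{Gmom}
|\E^k\widetilde G_k|\lesssim n^{-1/4},\qquad\E^k|\widetilde G_k|^2\lesssim n^{-1/8}.
\end{equation}
\end{lem}

\begin{proof}
Insert (\ref{LB}) in $D_j$, and use $Z_{(j+p-1)\delta}-Z_{(j-p-1)\delta}=z_{j-p}+\dots+z_{j+p-1}$. The coefficients of $z_j$, $z_{j+p}$ and $z_{j-p}$ are $1$, $g_p$ and $g_{p-1}$, and no other variable of cell $j$ occurs. Since $g_{p-1}-g_p=-g'_p/m+O(m^{-2})$,
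\begin{equation}\label{Dj}
D_j=z_j+\sum_{p\ge1}\big\{g_p(\tilde z_{j+p}+\tilde z_{j-p})-g'_p(e_{j+p}-e_{j-p})\big\}+m^{-1}D'_j ,
\end{equation}
where $D'_j$ is a combination, with bounded deterministic coefficients, of increment sequences at indices $i$ with $0<|i-j|\lesssim m$. Hence
\[
\rho_k=\sum_{j\in\cJ_k}\Big(z_jb_j^\top-\int_{C_j}\Gamma_s\dd s\Big)+m^{-1}\sum_{j\in\cJ_k}z_jz''^\top_j+m^{-1}(\text{a local form}).
\]
The jump martingale of $Z$ is orthogonal to the martingale part of $\uX$, and the $\zeta_a$ are independent of $\mathcal F$. Therefore
\[
\E_{j-1}z^l_jb^{l'}_j=\E_{j-1}\int_{C_j}w^{l'}(s)\Gamma^{ll'}_s\dd s+O(\delta^{3/2})=\E_{j-1}\int_{C_j}\Gamma^{ll'}_s\dd s+O(\delta^{3/2}),
\]
where the second equality uses $\int_{C_j}w^{l'}=\delta$. So the first sum in $\rho_k$ has conditional mean $\lesssim h\delta^{1/2}$ and second moment $\lesssim h\delta^{3/4}\lesssim hn^{-21/32}$. By (\ref{mom}) and Lemma \ref{forms}(a), the other two terms have conditional mean $\lesssim h/m$ and second moment $\lesssim h/m^2$. Finally, (\ref{Gmom}) follows by applying Lemma \ref{forms}(a) to $T_k$.
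\end{proof}

\begin{lem}\label{lemTheta}
We have $|\E^k(\widehat\Theta_k-\bar\Theta_k)|\lesssim h$ and $\E^k|\widehat\Theta_k-\bar\Theta_k|^2\lesssim n^{-1/2}$. Moreover,
\[
\max_k\big(|\widehat\Theta_k-\bar\Theta_k|+|\widehat Q_k-\bar Q_k|+|\widehat N_k-\bar N_k|\big)\to0
\]
in probability, uniformly.
\end{lem}

\begin{proof}
By (\ref{LB}),
\[
\widehat U^l_j=n^{-1/2}\sum_{a\in\cA^l_j}U_a-\nu^{-1}(\#\cA^l_j)\,e^l_{j-1}+m^{-1}z'''^l_j,
\]
where $\E_{j-2}|z'''_j|^p\lesssim\delta$ for $2\le p\le4$. The first term obeys the same moment bounds as $e_j$. The $\E_{j-2}$-expectation of its product with $b^{l'}_j$ is
\[
\sum_{a\in\cA^l_j}\int_{I_a}w^{l'}(s)\E_{j-2}\Theta^{ll'}_s\dd s+\frac{1_{\{l=l'\}}}n\sum_{a\in\cA^l_j}w_a\E_{j-2}\Psi^l_{t_a}+O(\delta^{3/2})=\delta\pi^{ll'}_j\Theta^{ll'}_{(j-2)\delta}+O(\delta^{3/2}),
\]
because $\sum w_a=0$. The other products in $\widehat U^l_jB^{l'}_j$ have conditional mean $O(\delta^{3/2}+\delta/m)$. Thus, given $\mathcal G_{j-2}$, the variable $\widehat U^l_jB^{l'}_j/\pi^{ll'}_j-\int_{C_j}\Theta^{ll'}$ has mean $O(\delta/m)$ and second moment $\lesssim\delta^2+m^{-2}\delta^{7/4}+m^{-4}\delta\lesssim\delta^2$. Summing over odd and even $j$ separately gives a bias $\lesssim1/m\lesssim h$ and a mean square error $\lesssim\delta/h+m^{-2}\lesssim n^{-1/2}$.

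Since $m^{-1}(L_j-L_{j-1})=e_j-e_{j-1}+m^{-1}(z_{j-1}+z'_j-z'_{j-1})$, the same computation applies to $\widehat Q_k$ and $\widehat N_k$. By [D3], their errors consist of a term that is uniformly $o(1)$ and a term with second moment $O(n^{-1/2})$. There are $O(n^{3/8})$ blocks, so Chebyshev's inequality gives the last assertion.
\end{proof}

\subsection{Proof of the theorems}

We treat Theorem \ref{thmIC} without [E]. The proof of Theorem \ref{thmEC} is the same, with $H_k=H^0_k=H$ below and no quadratic term in Step 1.

\medskip\noindent\textit{Step 1: Linearization and tightness.}
Let $\Pi_k=\widehat\Theta_k^{-1}$ if $\widehat\Theta_k\ge(2K)^{-1}\Id$, and $\Pi_k=0$ otherwise. By Lemma \ref{lemTheta} we may replace every $\widehat\Theta_k^{-1}$ by the bounded matrix $\Pi_k$. The same lemma and a second-order expansion of the inverse show that $\Pi_k-\Theta_{s_k}^{-1}$ has $\E^k$-mean and second moment $O(h)$. Now expand $\widehat{IC}$ using $G_k=\bar\Gamma_k+\widetilde G_k$.

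The variable $\bar\Gamma_{k-1}\Pi_{k-2}\bar\Gamma_k^\top-h^{-1}\int_{s_k}^{s_{k+1}}\Gamma\Theta^{-1}\Gamma^\top$ has $\E^{k-2}$-mean and second moment $O(h)$. Splitting $k$ modulo $3$, we see that these terms contribute $O(h)$ in $L^1$. By (\ref{Gmom}), both the compensator and the martingale part of $h\sum_k\widetilde G_{k-1}\Pi_{k-2}\widetilde G_k^\top$ are $O(n^{-5/16})$ in $L^1$. Up to boundary terms of order $hn^{-1/16}$, the linear terms contribute $h\sum_{k=3}^{1/h-1}\langle H_k,\widetilde G_k\rangle$ to $\langle A,\widehat{IC}\rangle$, where
\[
H_k=A(\bar\Gamma_{k-1}\Pi_{k-2}+\bar\Gamma_{k+1}\Pi_{k-1}).
\]
Define $H^0_k$ in the same way, with $\Gamma_{s_k}$ in place of $\bar\Gamma_{k+1}$. Then $H^0_k$ is bounded and known at time $s_k$, and $\|H_k-H^0_k\|_2\lesssim h^{1/2}$. Consequently, for matrices $\Xi_k$ known at time $s_{k+1}$,
\begin{equation}\label{sum}
|\E^k\Xi_k|\le h\vartheta\ \text{ and }\ \E|\Xi_k|^2\le h\vartheta^2\ \text{ for all }k\quad\Longrightarrow\quad\E\Big|\sum_k\langle H_k,\Xi_k\rangle\Big|\lesssim\vartheta .
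\end{equation}
Applying this to $\rho_k$, we obtain
\[
\Big\langle A,\widehat{IC}-\int_0^1\Gamma\Theta^{-1}\Gamma^\top\Big\rangle=\frac h{h'}\sum_k\langle H_k,T_k\rangle+O_p(n^{-5/16})
\]
uniformly. Applying it to $T_k$ proves uniform tightness.

Let $k(t)$ be the block containing $t\in(0,1)$. If we replace $\Pi_k$ by $\bar\Theta_k^{-1}$, which changes $H_k$ and $H^0_k$ by $o_p(1)$ uniformly in $k$, then
\begin{equation}\label{Hlim}
H_{k(t)}\to H^A_t\ \text{ for every }t,\qquad H^0_{k(t)}\to H^A_t\ \text{ for almost every }t .
\end{equation}

\medskip\noindent\textit{Step 2: Removal of drifts and small jumps.}
Let $\xi_j=(z^\circ_j,e^\circ_j,b^\circ_j)$ be obtained from $(z_j,e_j,b_j)$ by deleting drifts and jumps and freezing $\sigma,\us,\varsigma$ at time $(j-1)\delta$. These are martingale differences with $\E_{j-1}|\xi_j|^4\lesssim\delta^2$. By [D3], uniformly in $j$,
\[
\E_{j-1}\xi_j\xi_j^\top=\delta(\mathbf\Omega_{(j-1)\delta}+o(1)),\qquad\mathbf\Omega=\begin{pmatrix}c&\Gamma\diag(r)&\Gamma\\\diag(r)\Gamma^\top&R&N\\\Gamma^\top&N^\top&Q\end{pmatrix}.
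\]
Let $T^\circ_k$ be (\ref{Tk}) computed from $\xi$.

Fix $\varepsilon>0$, and let $S_1<S_2<\cdots$ be the times of the atoms of $\mu$ with $\psi(x)>\varepsilon$. They form a Poisson process. We split $z_j$ into $z^\circ_j$, a freezing error, a drift, the compensated jumps with $\psi\le\varepsilon$, and $\sum_{S_q\in C_j}\Delta Z_{S_q}$. The drift includes the bounded compensator of the last term. We split $e_j$ and $b_j$ likewise, without jump terms. All the pieces are increment sequences, with constants that may depend on $\varepsilon$. Expand $T_k$ accordingly.
\begin{itemize}
\item A freezing error is $\delta^{1/2}$ times an increment sequence. Terms containing one contribute $o_p(n^{-1/4})$ by Lemma \ref{forms}(a) and (\ref{sum}).
\item Terms containing a drift contribute $o_p(n^{-1/4})$ by Lemma \ref{forms}(b), since $H_k$ is bounded.
\item Put $\varphi(\varepsilon)^2=\int_{\{\psi\le\varepsilon\}}\psi^2\dd F$. The small jumps are $\varphi(\varepsilon)$ times an increment sequence whose constant does not depend on $\varepsilon$. So their product with $b^\circ$ contributes at most $C\varphi(\varepsilon)n^{-1/4}$ in $L^1$, with $C$ independent of $\varepsilon$.
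\end{itemize}
Let $j_q$ be the cell containing $S_q$. Each $S_q$ has a density and $m\delta/h\to0$. So, with probability tending to one, no $j_q$ with $S_q\le1$ lies within $2x_0m+4$ cells of the end of a block. On this event, what remains of $n^{1/4}\sum_k\langle H_k,T_k\rangle$ is
\begin{equation}\label{remain}
n^{1/4}\sum_k\langle H_k,T^\circ_k\rangle+\sum_{S_q<1}\Delta Z_{S_q}^\top H_{k(S_q)}\mathcal W_q,\qquad\mathcal W_q=n^{1/4}\sum_{j\ne j_q}g_{|j-j_q|}b^\circ_j .
\end{equation}

\medskip\noindent\textit{Step 3: Replacement of $H_k$ by $H^0_k$.}
Put $\Xi_k=\langle H_k-H^0_k,T^\circ_k\rangle$. By Lemma \ref{forms}(a) and H\"older's inequality, $\|\Xi_k\|_{4/3}\lesssim hn^{-1/4}$. For martingale differences and $1\le p\le2$ one has $\E|\sum d_k|^p\lesssim\sum\E|d_k|^p$. Using this for odd and even $k$ separately gives $\|\sum_k(\Xi_k-\E^k\Xi_k)\|_{4/3}\lesssim h^{1/4}n^{-1/4}$.

It remains to bound $\sum_k\E|\E^k\Xi_k|$. The Lipschitz part of $\Gamma$ contributes $O(h^{1/2}n^{-1/4})$. Let $\mathsf M$ be an entry of the martingale part of $\Gamma$, so that $\dd\langle\mathsf M,W\rangle=y\,\dd t$ with $y$ bounded. Each entry of $T^\circ_k$ is a finite sum of terms $\sum_{i<j}\kappa_{ij}x_ix'_j$, with $x,x'$ components of $\xi$. By orthogonality of martingale increments,
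\[
\E^k\Big[(\bar{\mathsf M}_{k+1}-\mathsf M_{s_k})\sum_{i<j}\kappa_{ij}x_ix'_j\Big]=\E^k\sum_{i<j}\kappa_{ij}x_i\,\E_{j-1}[x'_j\Delta_j\mathsf M].
\]
Here $\E_{j-1}[x'_j\Delta_j\mathsf M]$ is a finite sum of terms of the second type in Lemma \ref{forms}(b). Hence $\sum_k\Xi_k=o_p(n^{-1/4})$.

\medskip\noindent\textit{Step 4: The conditional variance.}
Grouping products according to their later index, we write $n^{1/4}\sum_k\langle H^0_k,T^\circ_k\rangle=\sum_j\eta_j$. Here $\eta_j=P_j^\top\xi_j$, where $P_j$ is $\mathcal G_{j-1}$-measurable and $\E^k|P_j|^4\lesssim1$ for $j$ in block $k$. In particular $\sum_j\E\eta_j^4\lesssim\delta$. Except for $O(m)$ cells at the ends of the block,
\[
\eta_j=n^{1/4}\sum_{p\ge1}\big\{(g_p\tilde z^\circ_j-g'_pe^\circ_j)^\top H^0_kb^\circ_{j-p}+(g_p\tilde z^\circ_{j-p}+g'_pe^\circ_{j-p})^\top H^0_kb^\circ_j\big\}.
\]
Take independent centered vectors $(z,e,b)$ and $(z_*,e_*,b_*)$ with covariance $\mathbf\Omega$, and put $\tilde z=z-\Lambda b$, $\tilde z_*=z_*-\Lambda b_*$ and $\Gamma_\Lambda=\Gamma-\Lambda Q$. The variance of $(g\tilde z-g'e)^\top Hb_*+(g\tilde z_*+g'e_*)^\top Hb$ is
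\[
2\tr\big[H^\top(g^2S+g'^2R)HQ\big]+2\tr\big[H(g\Gamma_\Lambda+g'N)^\top H(g\Gamma_\Lambda-g'N)^\top\big].
\]
The terms in $gg'$ cancel, and the integral over $(0,\infty)$ is $v(H)$.

Let $V_k=\sum_j\E_{j-1}\eta_j^2$, summed over block $k$. We have $\E^k|\mathbf\Omega_t-\mathbf\Omega_{s_k}|^2=o(1)$ uniformly on the block, and $n^{1/2}m\delta=1$. Hence $\E^kV_k=h(v_{s_k}(H^0_k)+o(1))$ uniformly. Also $\E V_k^2\lesssim h^2$. Together with (\ref{Hlim}) this gives
\begin{equation}\label{var}
\sum_kV_k\to^p\int_0^1v_t(H^A_t)\dd t,\qquad\max_kV_k\to^p0 .
\end{equation}
Lemma \ref{forms}(b) with constant $y$ also gives
\begin{equation}\label{orth}
\sum_k\E\Big|\sum_{j\text{ in block }k}\E_{j-1}[\eta_j\Delta_jW]\Big|\to0 .
\end{equation}

\medskip\noindent\textit{Step 5: Stable convergence.}
As in \cite{JP}, enlarge $\mathcal F_t$ and $\mathcal G_j$ to $\mathcal F'_t$ and $\mathcal G'_j$ by adding all the $S_q$ at time $0$, and write $\E'_j=\E[\,\cdot\,|\mathcal G'_j]$. Then $W$ is still a Wiener process, so the conditional law of $(\xi_j,\Delta_jW)$ is unchanged. Fix vectors $\theta_q$, finitely many of them nonzero, and put
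\[
\eta'_j=n^{1/4}\sum_{q:\,S_q<1,\ j_q\ne j}g_{|j-j_q|}\theta_q^\top b^\circ_j,\qquad\bar\eta_j=\eta_j+\eta'_j .
\]
The $\bar\eta_j$ are $(\mathcal G'_j)$-martingale differences with $\sum_j\E\bar\eta_j^4=O(\delta+1/m)$. The array $\eta'$ lives on a bounded number of blocks, so by (\ref{var}) its conditional covariance with $\eta$ tends to zero. Thus
\[
\sum_j\E'_{j-1}\bar\eta_j^2\to^pV':=\int_0^1v_t(H^A_t)\dd t+\kappa_0\sum_{S_q<1}\theta_q^\top(Q_{S_q-}+Q_{S_q})\theta_q .
\]
We claim that, for every bounded $\mathcal F$-measurable $\Upsilon$,
\begin{equation}\label{cf}
\E\big[\Upsilon e^{\ii\sum_j\bar\eta_j}\big]\to\E\big[\Upsilon e^{-V'/2}\big].
\end{equation}
Fix $M>0$. Let $1_j$ be the indicator that the variables $\E'_{i-1}\bar\eta_i^2$, $i\le j$, are each at most $1$ and have sum at most $M$. Then
\[
\cE_j=\prod_{i\le j}\frac{e^{\ii1_i\bar\eta_i}}{\E'_{i-1}e^{\ii1_i\bar\eta_i}}
\]
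is a martingale bounded by $e^M$. On $\{V'<M\}$ we have $e^{\ii\sum\bar\eta_j}-\cE_{1/\delta}\,e^{-V'/2}\to^p0$. Since $V'$ is $\mathcal F$-measurable and $M$ is arbitrary, it suffices to show that $\E[\Upsilon(\cE_{1/\delta}-1)]\to0$ for every $\Upsilon$.

Decompose the martingale $\E[\Upsilon|\mathcal F'_t]$ into $\int y\,\dd W$ and a part orthogonal to $W$. Given $\mathcal G'_{j-1}$, and after integrating out the $\zeta_a$ of cell $j$, the increment $\cE_j-\cE_{j-1}$ is a centered functional of the increments of $W$ on $C_j$. It is therefore a stochastic integral with respect to $W$, and
\[
\E[\Upsilon(\cE_{1/\delta}-1)]=\sum_j\E\Big[(\cE_j-\cE_{j-1})\int_{C_j}y\,\dd W\Big].
\]
The right side is at most $e^M(\E\int_0^1|y|^2)^{1/2}$ in modulus. So we may assume that $y$ is bounded and continuous, and then replace it by $y_{s_k}$ on block $k$. Next,
\[
\cE_j-\cE_{j-1}=\ii1_j\cE_{j-1}(\eta_j+\eta'_j)+O(\bar\eta_j^2+\E'_{j-1}\bar\eta_j^2).
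\]
The remainder contributes $O((\sum\E\bar\eta_j^4)^{1/2})$, and $\eta'$ contributes $O(n^{1/4}m\delta)$. Both tend to zero. We are left with
\[
\ii\sum_k\sum_{j\text{ in block }k}\E\big[1_j\cE_{j-1}\,y_{s_k}\E_{j-1}(\eta_j\Delta_jW)\big].
\]
Let $\epsilon_j$ be the difference between $1_j\cE_{j-1}$ and its value at the first cell of the block. Since $\cE$ is a bounded martingale and $1_j$ changes at most once, $\delta\sum_j\E|\epsilon_j|^2=O(h)$. Also $\|\E_{j-1}(\eta_j\Delta_jW)\|_2\lesssim\delta$. So the $\epsilon_j$ contribute $O(h^{1/2})$, and the rest tends to zero by (\ref{orth}). This proves (\ref{cf}).

Since $A$ and the $\theta_q$ can be scaled freely, $\sum_j\eta_j$ and the $\mathcal W_q$ with $S_q<1$ converge jointly and stably to conditionally independent centered normal variables. Their variances are $\int_0^1v_t(H^A_t)\dd t$ and $\kappa_0(Q_{S_q-}+Q_{S_q})$. By (\ref{Hlim}) and Step 3, (\ref{remain}) converges stably to $MN(0,\cV_\varepsilon)$, where $\cV_\varepsilon$ is $\cV(H^A)$ with the sum restricted to the times $S_q$. As $\varepsilon\to0$ we have $\cV_\varepsilon\to\cV(H^A)$ and $\varphi(\varepsilon)\to0$. This completes the proof.\qed

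\section{Proof of Theorem \ref{thmLAN}}\label{appLAN}

In this section and the next, constants may depend on the parameters, locally uniformly. The data are centered Gaussian with covariance $\bS=\bV+\bK(c,\Gamma)$, where, for $l=l(a)$ and $l'=l(a')$,
\begin{equation}\label{Kdef}
\bK(c,\Gamma)_{aa'}=c^{ll'}(t_a\wedge t_{a'})+\sqrt n\,\Gamma^{ll'}|I_{a'}\cap[0,t_a]|+\sqrt n\,\Gamma^{l'l}|I_a\cap[0,t_{a'}]| .
\end{equation}
Write $\dot\bK=\bK(\dot c,\dot\Gamma)$ and $\chi_{t,l}=(1_{\{l(a)=l,\,t_a\ge t\}})_a$. For a vector $y=(y_a)$, put $f^l(t)=y^\top\chi_{t,l}$ and $\|y\|_0^2=|y|^2+\int_0^1|f|^2$.

\begin{lem}\label{coer}
Under $[\mathrm D1]$,
\[
\|y\|_0^2\lesssim(\log n)\,y^\top\bS y,\qquad|y^\top\dot\bK y|\lesssim(\log n)\|y\|_0^2,\qquad\sup_{t,l}\chi_{t,l}^\top\bS^{-1}\chi_{t,l}\lesssim\sqrt n\log n .
\]
\end{lem}

\begin{proof}
Write $\sum y_aY_a=\mathsf X+\mathsf U+\mathsf U'$, according to the three terms in (\ref{obs}). The variance of $\mathsf X$ is $\int f^\top cf$, and that of $\mathsf U$ is $\lesssim\sum\tau_ay_a^2\lesssim|y|^2\log n$. The term $\mathsf U'$ is independent of both and has variance $\gtrsim|y|^2$. The first bound now follows from $\operatorname{Var}\mathsf X\le2\operatorname{Var}(\mathsf X+\mathsf U)+2\operatorname{Var}\mathsf U$.

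Let $y(t)$ be the step function with $y^{l(a)}(t)=y_a$ on $I_a$. Then $y^\top\dot\bK y=\int f^\top\dot cf+2\sqrt n\int f(t)^\top\dot\Gamma y(t)\dd t$, which gives the second bound.

An interval of length $n^{-1/2}$ contains $O(\sqrt n)$ sampling times. So $|f(t)|^2\lesssim|f(s)|^2+\sqrt n|y|^2$ for $|s-t|\le n^{-1/2}$. Averaging over $s$ gives $|f(t)|^2\lesssim\sqrt n\|y\|_0^2\lesssim\sqrt n(\log n)\,y^\top\bS y$ for all $y$, which is the third bound.
\end{proof}

\noindent\textit{Step 1: Reduction to cells.}
Put $\|\mathbf A\|_{\bS}^2=\tr[(\bS^{-1}\mathbf A)^2]$ for symmetric $\mathbf A$. Our aim is to show that $\frac12n^{-1/2}\|\dot\bK\|_{\bS}^2\to\mathcal I(\dot c,\dot\Gamma)$. Let $\mathsf K=\mathsf K(c,\Gamma)$ be the matrix whose $(i,j)$ block is
\[
\begin{pmatrix}c\,\delta(i\wedge j)&n^{-1/2}\Gamma1_{\{j\le i\}}\\n^{-1/2}\Gamma^\top1_{\{i\le j\}}&0\end{pmatrix},
\]
and let $j(a)$ be the cell containing $t_a$. By (\ref{Kdef}) and [D1],
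\[
\bK-\bP\mathsf K\bP^\top=\mathbf E_1+\mathbf E_1^\top+\mathbf E_2,\qquad(\mathbf E_1)_{aa'}=c^{ll'}(t_a-\delta j(a))1_{\{j(a')>j(a)\}},
\]
where the entries of $\mathbf E_2$ are $O(n^{-1/2}\log n)$ and vanish unless $|j(a)-j(a')|\le1$.

Each of the $O(n)$ rows of $\mathbf E_1$ is a combination of $d$ vectors $\chi_{t,l}$ with coefficients $O(\delta)$. By Lemma \ref{coer}, the squared Hilbert--Schmidt norm of $\bS^{-1/2}\mathbf E_1\bS^{-1/2}$ is $\lesssim n\delta^2\sqrt n\log^2n\to0$. The matrix $\bS^{-1/2}\mathbf E_2\bS^{-1/2}$ has operator norm $\lesssim\nu n^{-1/2}\log^2n\to0$ and squared Hilbert--Schmidt norm $\lesssim\nu\log^4n=o(\sqrt n)$. The same estimates hold for $\dot\bK$ and $\dot{\mathsf K}=\mathsf K(\dot c,\dot\Gamma)$. Hence, with $\tilde\bS=\bV+\bP\mathsf K\bP^\top$,
\[
\|\dot\bK\|_{\bS}=(1+o(1))\|\bP\dot{\mathsf K}\bP^\top\|_{\tilde\bS}+o(n^{1/4}).
\]
By the Woodbury identity, $\bP^\top\tilde\bS^{-1}\bP$ is the inverse of $\tilde{\mathsf C}=(\bP^\top\bV^{-1}\bP)^{-1}+\mathsf K$. So the last norm equals $\|\dot{\mathsf K}\|_{\tilde{\mathsf C}}$. By [D4], $\tilde{\mathsf C}=\mathsf C+o(\nu^{-1})$ in operator norm, where $\mathsf C=\nu^{-1}\Id\otimes\cH^{-1}+\mathsf K$.

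\medskip\noindent\textit{Step 2: Nondegeneracy.}
We claim that
\[
\mathbf\Omega_*=\begin{pmatrix}c&0&\Gamma\\0&R_*&N_*\\\Gamma^\top&N_*^\top&Q_*\end{pmatrix}
\]
is positive definite, even under [E]. This is equivalent to $c>\Gamma\cH_{22}\Gamma^\top$, where $\cH_{22}$ is the lower right $d\times d$ block of $\cH$. With $\bar y=\int_0^1y(t)\dd t$, [D1] gives $|\bar y|^2\lesssim|y|^2/n$. So for some $\kappa>0$,
\[
n^{-1}y^\top\bV y=\int_0^1y(t)^\top\Theta y(t)\dd t+n^{-1}\sum\Psi^{l(a)}y_a^2\ge(1+\kappa)\,\bar y^\top\Theta\bar y .
\]
For $x\in\mathbb R^d$, the vector $\mathbf x=(\tau_ax^{l(a)})_a$ therefore satisfies
\[
n^{-1}\mathbf x^\top\bV^{-1}\mathbf x=\sup_y\big(2\bar y^\top x-n^{-1}y^\top\bV y\big)\le(1+\kappa)^{-1}x^\top\Theta^{-1}x .
\]
By [D4] the left side tends to $x^\top\cH_{22}x$. Thus $\Gamma\cH_{22}\Gamma^\top\le c/(1+\kappa)$, and the claim follows.

\medskip\noindent\textit{Step 3: Diagonalization.}
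Let $(z_j,e_j,b_j)$, $1\le j\le1/\delta$, now denote independent $\mathcal N(0,\delta\mathbf\Omega_*)$ vectors. Since $m^2\delta=1/\nu$, $\mathsf C$ is the covariance matrix of $(z_1+\dots+z_j+me_j,\ mb_j)_j$. By Step 2, $\mathsf C\gtrsim\nu^{-1}\Id$, so we may replace $\tilde{\mathsf C}$ by $\mathsf C$.

An invertible linear map, not depending on the parameters, turns these vectors into
\[
\big(z_j+m(e_j-e_{j-1}),\ b_j\big)_j,\qquad e_0=0,
\]
and turns $\dot{\mathsf K}$ into $\delta\,\Id\otimes\dot{\mathbf F}$. Setting $e_0=e_{1/\delta}$ instead changes the covariance by a matrix of rank at most $2d$. Both covariances are $\gtrsim\delta\,\Id$, so the squared norm changes by $O(1)$.

The new covariance is block circulant. At a Fourier frequency $\lambda\in2\pi\delta\mathbb Z\cap(-\pi,\pi]$, with $\mathsf z=m(1-e^{-\ii\lambda})$, its symbol is $\delta$ times
\[
\mathbf F_\lambda=\begin{pmatrix}c+|\mathsf z|^2R_*&\Gamma+\mathsf zN_*\\\Gamma^\top+\bar{\mathsf z}N_*^\top&Q_*\end{pmatrix}\gtrsim\begin{pmatrix}(1+|\mathsf z|^2)\Id&0\\0&\Id\end{pmatrix}.
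\]
Hence $\|\dot{\mathsf K}\|_{\mathsf C}^2=\sum_\lambda\tr[(\mathbf F_\lambda^{-1}\dot{\mathbf F})^2]+O(1)$. The points $\omega=m\lambda$ have spacing $2\pi n^{-1/2}$, and $\mathsf z-\ii\omega\to0$ locally uniformly in $\omega$. Since $|\mathsf z|\ge2|\omega|/\pi$, the summands are $\lesssim(1+\omega^2)^{-1}$. Dominated convergence gives $\frac12n^{-1/2}\|\dot\bK\|_{\bS}^2\to\mathcal I(\dot c,\dot\Gamma)$. Moreover $\mathbf F(\omega)>0$, so $\mathcal I$ is positive definite.

\medskip\noindent\textit{Step 4: The likelihood ratio.}
Let $\lambda_i$ be the eigenvalues of $\bS^{-1/2}\bK(c_n-c,\Gamma_n-\Gamma)\bS^{-1/2}$. Lemma \ref{coer} gives $\max|\lambda_i|\lesssim n^{-1/4}\log^2n$, and Step 3 gives $\frac12\sum\lambda_i^2\to\mathcal I(\dot c,\dot\Gamma)$. With independent standard normal variables $\xi_i$, the log-likelihood ratio is
\[
\frac12\sum_i\Big\{\frac{\lambda_i\xi_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big\}=\frac12\sum_i\lambda_i(\xi_i^2-1)-\frac14\sum_i\lambda_i^2+o_p(1).
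\]
The first term on the right is asymptotically $\mathcal N(0,\mathcal I(\dot c,\dot\Gamma))$ by Lyapunov's theorem. It differs by $o_p(1)$ from the linear form
\[
\Delta_n(\dot c,\dot\Gamma)=\tfrac12n^{-1/4}\big\{Y^\top\bS^{-1}\dot\bK\bS^{-1}Y-\tr(\bS^{-1}\dot\bK)\big\}.
\]
This completes the proof.\qed

\section{Proof of Theorems \ref{thmLAM} and \ref{thmNec}}\label{appLB}

\begin{lem}\label{mimic}
Assume $[\mathrm D1]$. Fix $\eta>0$ and a unit vector $\mathsf v\in\mathbb R^d$, put $r_n=n^{-1/4-\eta}$, and let $\bar\theta=\bar\theta_n\le1$. There are finite symmetric measures $F_\theta$, $0\le\theta\le\bar\theta$, supported in an interval of length $O(r_n)$, with $\int|x|^\beta F_\theta(\dd x)\lesssim\bar\theta r_n^{\beta-2}$ and the following property. In a Gaussian model, add to $Z$ either
\begin{enumerate}[\normalfont(i)]
\item $\mathsf v$ times an independent compound Poisson process with L\'evy measure $F_\theta$; or
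\item $\mathsf v$ times an independent centered L\'evy process with L\'evy measure $F_0$ and Brownian variance $\theta$.
\end{enumerate}
Then the total variation distance between the two laws of the data tends to zero, uniformly in $\theta$ and locally uniformly in the parameters.
\end{lem}

\begin{proof}
Choose an integer $p>1/(4\eta)$. Solve the Vandermonde system $\sum_{i=1}^p\alpha_ii^{2q}=1_{\{q=1\}}$, $q=1,\dots,p$. Let $F_\theta$ put mass $(\bar\theta|\alpha_i|+\theta\alpha_i)/(2r_n^2)$ at each of the points $\pm ir_n$. The generators of the two scalar processes differ by
\[
\mathcal D\phi(x)=\frac\theta2\Big\{\sum_i\alpha_i\frac{\phi(x+ir_n)+\phi(x-ir_n)-2\phi(x)}{r_n^2}-\phi''(x)\Big\}.
\]
By Taylor's formula, $\|\mathcal D\phi\|_{L^1}\lesssim r_n^{2p}\|\phi^{(2p+2)}\|_{L^1}$.

Let $s<t$ be consecutive points of the pooled sampling times. The increment of the added scalar process over $(s,t]$ enters the data multiplied by $\chi=\sum_l\mathsf v^l\chi_{t,l}$. By Lemma \ref{coer}, $\chi^\top\bS^{-1}\chi\le\varkappa_n:=C\sqrt n\log n$, that is, $\bS\ge\chi\chi^\top/\varkappa_n$. So the Gaussian part of the data contains an independent summand $\chi\xi$ with $\xi\sim\mathcal N(0,1/\varkappa_n)$.

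Let $\phi$ be the density of $\xi$, and let $\mu_u,\mu'_u$ be the two convolution semigroups. Then
\[
\|\phi*(\mu_{t-s}-\mu'_{t-s})\|_{L^1}=\Big\|\int_0^{t-s}\mu_u*\mu'_{t-s-u}*\mathcal D\phi\,\dd u\Big\|_{L^1}\lesssim(t-s)\,r_n^{2p}\varkappa_n^{p+1}.
\]
Now replace the increments one at a time. Adding independent terms does not increase total variation. So the total distance is $\lesssim r_n^{2p}\varkappa_n^{p+1}\lesssim n^{1/2-2p\eta}(\log n)^{p+1}\to0$.
\end{proof}

\begin{proof}[\upshape\bfseries Proof of Theorem \ref{thmLAM}]
(a) Choose unit vectors $\mathsf v_i$ such that the $\mathsf v_i\mathsf v_i^\top$ form a basis of the symmetric matrices. Since $\beta>1$, we can choose $\eta$ with $(2-\beta)(1/4+\eta)<1/4$.

Consider finitely many pairs $(\dot\Gamma,(\theta_i))$ with $\theta_i\ge0$, and let $\bar\theta$ be $n^{-1/4}$ times the largest $\theta_i$ that occurs. To each pair associate the model with $\Gamma'=\Gamma+n^{-1/4}\dot\Gamma$, $c'=\Gamma'\Theta^{-1}\Gamma'^\top$, and independent jumps along each $\mathsf v_i$ with L\'evy measure $F_{n^{-1/4}\theta_i}$. Since $\bar\theta r_n^{\beta-2}\to0$, this model lies in $\mathcal P_\beta(\varepsilon)$ for large $n$.

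Apply Lemma \ref{mimic} once for each $i$. Up to $o(1)$ in total variation, the law of the data is
\[
\mathbb P^n_{c'+n^{-1/4}\sum\theta_i\mathsf v_i\mathsf v_i^\top,\ \Gamma'}
\]
convolved with a law that does not depend on the pair. Removing this convolution can only lower the minimax risk over randomized estimators. By Theorem \ref{thmLAN}, the resulting experiments converge to the Gaussian shift with information $\mathcal I$, restricted to the points
\[
(\dot c,\dot\Gamma)=\Big(2\sym(\Gamma\Theta^{-1}\dot\Gamma^\top)+\sum_i\theta_i\mathsf v_i\mathsf v_i^\top,\ \dot\Gamma\Big).
\]
The target satisfies $n^{1/4}\langle A,c'-c\rangle\to2\langle A\Gamma\Theta^{-1},\dot\Gamma\rangle$.

The points of this form fill a cone with nonempty interior, which contains a translate of every finite set. The problem of estimating a linear functional in a Gaussian shift is invariant under translation. So, by the H\'ajek--Le Cam minimax theorem \cite[Chapters 8--9]{vdV}, $\liminf_n\mathcal R_n(\varepsilon)$ is at least the supremum over all finite sets of the minimax risk in the Gaussian shift. This supremum is $\E\,\ell(\mathcal N(0,V_*))$.

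(b) By (\ref{info1}) and $\Gamma^2=c\Theta$, we have $V_*=4(\Gamma/\Theta)^2\cdot2s/(J\sqrt I)$, which is the stated value. Take $\varrho(\tau)=1/(\Theta\tau+\Psi)$ and $\Lambda=J\Gamma$. At the fixed model this gives $R=1/I$, $N=0$, $Q=1/J$, $\Gamma-\Lambda Q=0$ and $S=s^2$. Hence
\[
\cV(H^A)=4(\Gamma/\Theta)^2\cdot\frac2J\Big(\kappa_0s^2+\frac{\kappa_1}I\Big).
\]
For $g(x)=e^{-s\sqrt Ix}$ the last bracket is $s/\sqrt I$, which gives $V_*$. Smooth cutoffs of this $g$ come arbitrarily close.

It remains to check uniformity. Take any sequence of models in $\mathcal P_\beta(\varepsilon)$. Passing to a subsequence, we may assume that their parameters $\Gamma'_n$ converge to some $\Gamma'$. Step 1 of Appendix \ref{appCLT} is uniform. There are no drifts or freezing errors, and $H_k=H^0_k$. Treat all jumps as small. Since $\int x^2F(\dd x)\le\varepsilon$, they contribute $O(\sqrt\varepsilon)$ in $L^1$ to the normalized error. By Step 4 and the martingale central limit theorem, $\sum_j\eta_j$ converges to a centered normal law, whose variance is the value of $\cV(H^A)$ in the jump-free model at $\Gamma'$. This value is continuous in $\Gamma'$, and $\ell$ is uniformly continuous. Letting $\varepsilon\to0$ and then removing the cutoff gives the upper bound. Part (a) gives equality.
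\end{proof}

\begin{proof}[\upshape\bfseries Proof of Theorem \ref{thmNec}]
Choose $\mathsf v$ with $\mathsf v^l\mathsf v^{l'}\ne0$, and $\eta$ with $(2-\beta)(1/4+\eta)<\varpi$. Put $\theta=\bar\theta=\kappa r_n^{2-\beta}$, with $\kappa>0$ so small that the models below lie in $\mathcal Q_\beta(\varepsilon)$ for large $n$. Then $n^\varpi\theta\to\infty$. So it suffices to find two models, with $[X]_1=\Id$ and $[X]_1=c_1:=\Id+\theta\mathsf v\mathsf v^\top$, whose laws are at total variation distance $o(1)$.

(a) Take $\Gamma=\Theta=\Id$ in both. Let the first have jumps $F_\theta$ along $\mathsf v$, and the second jumps $F_0$. Lemma \ref{mimic} applies directly.

(b) For $t^l_i=i/n$ and symmetric $\Gamma$, let $Y_i\in\mathbb R^d$ be the observation at $i/n$ without jumps. By (\ref{Kdef}),
\begin{equation}\label{equi}
\operatorname{Cov}(Y_i,Y_j)=c\,\frac{i\wedge j}n+\Big(\operatorname{Var}Z_0+\frac\Gamma{\sqrt n}\Big)+1_{\{i=j\}}\Big(\Theta+\diag(\Psi)+\frac\Gamma{\sqrt n}\Big).
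\end{equation}
Thus $\Gamma$ is confounded with the variances of $Z_0$ and of the noise. This is the lack of identification mentioned in the introduction.

Choose $\lambda\in[1,\sqrt{1+\theta}]$ with $\lambda^2/(1+\theta)+\lambda/\sqrt n=1+1/\sqrt n$. Give both models in (a) the initial variance $n^{-1/2}(\lambda-1)\mathsf v\mathsf v^\top$. The first satisfies [E]. By (\ref{equi}), the second has exactly the same law of the data as the model with
\[
Z_0=0,\qquad c=c_1,\qquad\Gamma=\Id+(\lambda-1)\mathsf v\mathsf v^\top,\qquad\Theta=\Gamma c_1^{-1}\Gamma
\]
and jumps $F_0$. This model satisfies [E] as well.
\end{proof}

\section{Proof of Proposition \ref{poisson}}\label{appPois}

By exponential bounds and the Borel--Cantelli lemma, almost surely for large $n$, $\max\tau_a\lesssim\log n$ and every interval of length $\log n/n$ in $[0,1]$ contains $O(\log n)$ sampling times. Cut each cell into $\lceil\sqrt\nu\rceil$ equal subcells. Call a tick \textit{inner} if both ends of $I_a$ are Poisson points of the same subcell. Call an error \textit{negligible} if it is $O(\sqrt\nu\log^Cn)$, and hence $o(\nu)$.

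Conditions [D1]--[D3] and the weights (\ref{wls}) involve only cellwise sums of the forms $\sum\phi(\tau_a)$ and $\sum\phi(\tau_a)\phi'(\tau_{a'})n|I_a\cap I_{a'}|$, with $\phi,\phi'$ of polynomial growth. Keeping only inner ticks causes a negligible error, and leaves a sum of i.i.d.\ contributions of subcells. Each contribution has $L^p$ norm $O(\sqrt\nu)$ for every $p$, and by stationarity its mean is $(\text{const}+o(1))\sqrt\nu$. By Rosenthal's inequality, the centered sum divided by $\nu$ has $p$th moment $O(\nu^{-p/4})$. For large $p$, a union bound over cells and the Borel--Cantelli lemma give almost sure convergence, uniformly in $j$. The limits of the normalized denominators in (\ref{wls}) are positive. This proves [D1]--[D3].

For [D4], note that $\bV_{aa'}=n\Theta^{ll'}|I_a\cap I_{a'}|+\Psi^l1_{\{a=a'\}}$. Let $\bV_\circ$ be obtained from $\bV$ by deleting the off-diagonal entries that involve a tick which is not inner. Both matrices have spectrum in $[\min_l\Psi^l,\,C\log n]$, and their entries vanish unless $|t_a-t_{a'}|\lesssim\log n/n$. By the Neumann series, their inverses are within $n^{-10}$, in operator norm, of one and the same polynomial of degree $O(\log^2n)$, evaluated at $\bV$ and at $\bV_\circ$.

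The entries of these two evaluations vanish unless $|t_a-t_{a'}|\lesssim\log^3n/n$. Their rows $a$ agree whenever $t_a$ is farther than $\log^4n/n$ from all subcell boundaries. Hence $\bP^\top(\bV^{-1}-\bV_\circ^{-1})\bP$ has negligible operator norm.

The matrix $\bP^\top\bV_\circ^{-1}\bP$ is block diagonal. Up to a negligible error, each block is a sum of i.i.d.\ $2d\times2d$ matrices $\mathsf H$, one for each subcell. They are given by
\[
x^\top\mathsf Hx=\sup_y\Big\{2\sum_ay_a\big(x^{l(a)}+\tau_ax^{d+l(a)}\big)-y^\top\bV y\Big\},
\]
with $y$ supported on the inner ticks of the subcell. By this formula, $\E\,x^\top\mathsf Hx$ is a nonnegative superadditive function of $n$ times the length of the subcell. Also $|\mathsf H|\lesssim\sum(1+\tau_a^2)$. By Fekete's lemma, $\E\mathsf H/\sqrt\nu$ converges to a matrix $\cH$, and the concentration argument above gives the convergence in [D4]. Finally, $\bV\lesssim\diag(1+\tau_a)$ implies
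\[
x^\top\cH x\gtrsim\sum_l\E\frac{(x^l+\tau^lx^{d+l})^2}{1+\tau^l},
\]
where $\tau^l$ is exponential with rate $\lambda_l$. So $\cH$ is positive definite.\qed

\section{Proof of Proposition \ref{avar}}\label{appVar}

We use the notation of Appendix \ref{appCLT}. Insert (\ref{Dj}) in $\widehat M_k$. The products of variables from different cells make up a local form, whose $L^1$ norm is $\lesssim h^{1/2}n^{-1/4}=o(h)$. Among the products from a single cell $i$, the coefficients of $\tilde z_i\tilde z_i^\top$ and $e_ie_i^\top$ are $2\kappa_0+o(1)$ and $2\kappa_1+o(1)$. All other coefficients are $o(1)$, because the terms in $g_pg'_p$ cancel. The only exceptions are $O(m)$ cells at the ends of the block, which contribute $O(m\delta)=o(h)$ in $L^1$.

By It\^o's formula, $\sum z_iz_i^\top$ over the block differs from the increment of $[Z]$ by $O((h\delta)^{1/2})=o(h)$ in $L^1$. By (\ref{mom}) and [D3], the sums of $z_ib_i^\top$, $b_ib_i^\top$ and $e_ie_i^\top$ differ from the integrals of $\Gamma$, $Q$ and $R$ by $o(h)$. Thus $\E^k|\widehat M_k|\lesssim h$ and, uniformly in $k$,
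\begin{equation}\label{Mk}
\E\Big|\widehat M_k-2\int_{s_k}^{s_{k+1}}(\kappa_0S_t+\kappa_1R_t)\dd t-2\kappa_0\sum_{s_k<s\le s_{k+1}}\Delta Z_s\Delta Z_s^\top\Big|=o(h).
\end{equation}

By Lemma \ref{lemTheta}, with probability tending to one, all $\widehat Q_k$ and $\widehat N_k$ are bounded by a constant, and so are all $\widehat\Theta_k^{-1}$ under [S](iii). On this event, replacing every $G_k$ in $\widehat\cV$ by $\bar\Gamma_k$ causes an error of at most a constant times
\[
\sum_k\sum_{k'=k\pm1}\big(|\widetilde G_{k'}|+|\widetilde G_{k'}|^2\big)\big(|\widehat M_k|+h+h|\widetilde G_k|^2\big)+h\sum_k\big(|\widetilde G_k|+|\widetilde G_k|^2\big).
\]
The factors in each product belong to different blocks, so by (\ref{Gmom}) the expectation is $O(n^{-1/16})$.

After this replacement, the coefficients of $\widehat M_k$ are bounded. So we may replace $\widehat M_k$ according to (\ref{Mk}), and $\widehat Q_k,\widehat N_k,\widehat\Theta_k$ by $\bar Q_k,\bar N_k,\bar\Theta_k$. For every $t\in(0,1)$ and every c\`adl\`ag process $V$, we have $\bar V_{k(t)-1}\to V_{t-}$ and $\bar V_{k(t)+1}\to V_t$. The result now follows by dominated convergence with respect to the finite measure $\dd t+\dd\tr[Z]_t$.\qed

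\end{document}
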